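# How far is the best convex polynomial underestimator from the convex envelope?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $f$ be a polynomial of degree at most $m$ on a box in $\mathbb R^n$, and let $f_d^*$ be a convex polynomial underestimator of degree at most $d$ with least $L_1$ error. We measure the mean distance from $f_d^*$ to the convex envelope of $f$, relative to the range of $f$. For each fixed $m\ge2$, its worst-case value is of exact order $\min(1,n/d)$, uniformly in $n\ge2$ and $d\ge1$. In each dimension, a single sparse bilinear form attains this order for all $d$. The same form keeps a constant relative distance between its envelope and every convex underestimator that is a sum of continuous functions of at most $cn$ variables each, where $c>0$ is absolute.**

## I. Introduction

Consider the problem

$$\mathbf P:\qquad f^*=\min\{f(x):x\in\mathbf B\},\qquad \mathbf B=[-1,1]^n,$$

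where $f$ is a polynomial. Branch and bound methods for $\mathbf P$, such as $\alpha$BB [2], replace $f$ with a convex underestimator. Lasserre and Thanh [1] proposed to choose it by solving

$$\rho_d(f)=\min_{h\in\mathbb R[x]_d}\Big\{\int_{\mathbf B}(f-h)\,d\lambda:\ h\le f\text{ on }\mathbf B,\ h\text{ convex on }\mathbf B\Big\},\tag{1}$$

where $\lambda$ is the uniform probability measure. They gave a convergent semidefinite hierarchy for (1) with $d$ fixed, and tested it with $d=2$ and $d=\deg f$. Among all convex underestimators, the best is the convex envelope of $f$. This raises a question: *what is lost by fixing the degree, and how must $d$ grow with the number of variables to keep the loss small?*

In fixed dimension, approximation theory gives some information. Shvedov [3] proved a Jackson estimate for approximation by convex polynomials, which gives the rate $O(1/d)$ for Lipschitz convex functions; see also [4]. Bondarenko, Prymak and Shevchuk [5] recently obtained a second-order estimate on the ball. The constants in these results depend on $n$. Dependence on the dimension has been studied for Whitney-type estimates [6], and for approximation of norms by forms, where Li [7] showed that the cross-polytope requires degree linear in $n$. These results do not concern envelopes of polynomials of fixed degree.

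For bilinear functions, Boland et al. [8] determined the worst pointwise ratio between the gap of the McCormick relaxation and that of the convex hull. There are also linear lower bounds on the degree of sum-of-squares certificates [9], [10]. They do not apply to (1), where no certificate is required and the constant $f^*$ is always feasible. We know of no earlier lower bound for (1) that grows with the dimension.

**Contribution.** We determine the worst-case loss, up to constants, in $n$ and $d$ simultaneously. Relative to the range of $f$:

- it is $O(m^2n/d)$ for every $f$ of degree $m$;
- it is $\Omega(\min(1,n/d))$ for a bilinear form with $O(n)$ terms, for all $n\ge2$ and $d\ge1$.

So for fixed $m\ge2$ and small $\varepsilon$, degree of order $n/\varepsilon$ is necessary and sufficient to guarantee a relative loss of at most $\varepsilon$. The lower bound also extends to underestimators assembled from terms in few variables, which is the strategy suggested in [1] for large problems.

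The lower bound is the main part of the paper. Its source of hardness is a random system of parity constraints, as in [9], [10]. Two further steps are needed. First, the envelope must be computed almost exactly at a *typical* point of the box, which we do for a suitable random form. Second, a gap must survive when $d$ is far larger than $n$. For this we magnify the underestimator around a random point where many affine pieces of the envelope meet. Magnification by a factor $d/n$ lowers its effective degree to order $n$, and multiplies its mean error by at most $d/n$.

## II. Notation and definitions

Let $\mathbb R[x]_d$ be the space of polynomials of total degree at most $d$, and let $\omega(f)=\max_{\mathbf B}f-\min_{\mathbf B}f$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The convex envelope of $f$ on $\mathbf B$ is the continuous function

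$$g(x)=\min\{\mathbb Ef(Y):\ Y\text{ a random point of }\mathbf B,\ \mathbb EY=x\}.\tag{2}$$

If $f$ is multilinear, $Y$ may be restricted to the vertices. Put $\rho_\infty(f)=\int(f-g)\,d\lambda$. Every convex underestimator lies below $g$. Hence, for an optimal solution $f_d^*$ of (1),

$$\rho_d(f)-\rho_\infty(f)=\|g-f_d^*\|_{L_1(\lambda)}\le\omega(f).$$

These quantities are unchanged by an affine change of box, or by adding variables on which $f$ does not depend (average $h$ over them). We use the following classical facts.

*Proposition 1 (Markov, Bernstein; see [11]):*

(a) A polynomial $p$ of degree at most $m$ satisfies $|p'|\le m^2(\max_{[0,1]}p-\min_{[0,1]}p)$ on $[0,1]$. A real trigonometric polynomial of degree at most $m$ satisfies $|p''|\le\frac12m^2(\max p-\min p)$.

(b) If $\deg p\le d$ and $|p|\le1$ on $[-1,1]$, then $|p(\zeta)|\le(|\zeta|+\sqrt{1+|\zeta|^2})^d\le e^{d|\zeta|}$ for $\zeta\in\mathbb C$.

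(c) If $\deg p\le d$ and $d\ge1$, then $\max_{[-1,1]}\big||u|-p(u)\big|\ge c/d$.

*Proposition 2:*

(a) (McDiarmid [12].) Suppose a function $\phi$ of at most $N$ independent signs changes by at most $1$ when one sign changes. Then $\mathbb P(\phi\le\mathbb E\phi-u)\le e^{-2u^2/N}$ for $u\ge0$.

(b) Let $\mathcal W$ be the convex hull of at most $2^M$ points of $[-1,1]^N$, with $M\ge1$, and let $x$ be uniform on $[-1,1]^N$. Then

$$\mathbb E\sup_{w\in\mathcal W}\Big|\frac1N\sum_e\Big(|x_e-w_e|-\frac{1+w_e^2}2\Big)\Big|\le C\sqrt{M/N}.$$

Part (b) follows from symmetrization, the contraction principle [13, Theorem 4.12] applied to $w\mapsto|x_e-w|-|x_e|$, and the subgaussian maximal inequality over the $2^M$ points.

The next lemma is a standard use of Markov's inequality; compare the bounds on $L_1$ influences in [14].

*Lemma 1:* Let $f\in\mathbb R[x]_m$, and let $\mu_i,\mu_i'$ be probability measures on $[-1,1]$.

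(a) The functions $t\mapsto f((1-t)x+ty)$, for $x,y\in\mathbf B$, and $t\mapsto\int f\,d\bigotimes_i((1-t)\mu_i+t\mu_i')$ are $m^2\omega(f)$-Lipschitz on $[0,1]$.

(b) Let $p_i$ be the univariate polynomial obtained by integrating $f$ against $\bigotimes_{j\ne i}\mu_j$. Then $\sum_i\omega(p_i)\le2m^2\omega(f)$.

*Proof:* Both functions in (a) are polynomials of degree at most $m$ with values in $f(\mathbf B)$, so Proposition 1(a) applies. The derivative of the second at $0$ is $\sum_i\int p_i\,d(\mu_i'-\mu_i)$. Take $\mu_i'$ to be the Dirac measure at a maximizer of $p_i$, then at a minimizer, and subtract. This gives (b). ∎

## III. Main result

*Theorem 1:* There are absolute constants $c,C>0$ with the following properties.

(a) For all $n,m,d\ge1$ and every $f\in\mathbb R[x]_m$,

$$\rho_d(f)-\rho_\infty(f)\le C\,m^2\,\frac nd\;\omega(f).$$

(b) For every $n\ge2$ there is a nonzero bilinear form $f_n$ in $n$ variables, with at most $3n$ terms and coefficients $\pm1$, such that for all $d\ge1$,

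$$\rho_d(f_n)-\rho_\infty(f_n)\ge c\,\min\Big(1,\frac nd\Big)\,\omega(f_n).$$

Part (a) is proved in III-A, and part (b) in III-B to III-D. The two proofs are independent and use separate notation.

### A. The upper bound

We smooth the envelope one coordinate at a time. The starting point is a Jackson kernel on a sphere, a classical device (see [15], and [5] for its use in convex approximation). We modify it so that its tensor powers preserve convexity.

Let $r\ge4$ be an integer and $\delta=1/r$. Let $\tau\in[0,\pi]$ have density proportional to $J(\cos\tau)\sin^2\tau$, where

$$J(\cos\tau)=\Big(\frac{\sin(r\tau/2)}{\sin(\tau/2)}\Big)^{12}.$$

Then $J$ is a polynomial of degree $6(r-1)$. It is at most $C\min(r,1/\tau)^{12}$, and at least $cr^{12}$ for $\tau\le1/r$. Therefore $\mathbb E\tau^8\le C\delta^8$.

Let $W$ be uniform on $[-1,1]$, and let $\zeta$ have density $\psi(u)=\frac{35}{32}(1-u^2)_+^3$, with $\tau,W,\zeta$ independent. For $t,x\in[-1,1]$ put

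$$X_t=t\cos\tau+\sqrt{1-t^2}\,W\sin\tau,\qquad T^0_x=a(X_{ax}+\delta\zeta),\qquad a=1-2\delta.$$

Note that $|T_x^0|<1-\delta$. Let $T_x^1$ have density $\frac12+\frac1{50}x^2(3y^2-1)$ on $[-1,1]$. Finally, let $T_x$ have the law of $T_x^1$ with probability $\theta=C_1\delta$, and that of $T_x^0$ otherwise.

*Lemma 2:* For a suitable absolute constant $C_1$ and all $r\ge r_0$, where $r_0$ is absolute:

(a) $x\mapsto\mathbb E\varphi(T_x)$ is a polynomial of degree at most $6r$, for every continuous $\varphi$;

(b) $\mathbb ET_x=\kappa x$, where $1-C\delta\le\kappa\le1$ and $\kappa>0$;

(c) $H(x,y)=\mathbb E|T_x-y|$ is convex on $[-1,1]\times\mathbb R$.

*Proof:* The variable $X_t$ is the first coordinate of a point $\eta\in S^3$ with density proportional to $J(t\eta_1+\sqrt{1-t^2}\,\eta_2)$. Odd powers of $\eta_2$ integrate to zero, which gives (a). Part (b) holds with $\kappa=(1-\theta)a^2\,\mathbb E\cos\tau$.

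For (c), let $\phi(u)=\frac12\mathbb E|u+\delta\zeta|$, so that $\phi''(u)=\psi_\delta(u):=\delta^{-1}\psi(u/\delta)$. We have

$$\psi_\delta\le C\delta^{-1},\qquad(\psi_\delta')^2\le C\delta^{-3}\psi_\delta,\qquad|\psi_\delta''|\le C\delta^{-3}.$$

Put $F(t,y)=\mathbb E\phi(X_t-y)$, and write $D^2$ for the second derivative in a direction $(p,q)$. We claim that

$$D^2F\ge-C(\delta q^2+\delta^3p^2)\qquad\text{for }|t|\le1-\delta.\tag{3}$$

Fix $\tau$, and put $u=t\cos\tau-y$ and $s=\sqrt{1-t^2}\sin\tau$. With dots denoting derivatives in the direction $(p,q)$, we have $\dot u=p\cos\tau-q$ and $s\ddot s=-\dot s^2-p^2\sin^2\tau$. Integration by parts gives, for every $C^1$ function $\chi$,

$$\mathbb E[W\chi(u+sW)]=s\,\mathbb E\big[\tfrac{1-W^2}2\chi'(u+sW)\big].\tag{4}$$

Let $A_0,A_1,A_2$ be the expectations of $\psi_\delta(u+sW)$ multiplied by $1$, $W$ and $(3W^2-1)/2$ respectively. Applying (4) to $\phi'$,

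$$Q:=D^2\,\mathbb E_W\phi(u+sW)\ge A_0\dot u^2+2A_1\dot u\dot s+A_2\dot s^2-\tfrac12A_0p^2\sin^2\tau.$$

If $A_0=0$ then $Q\ge0$, and we set $\beta=0$. Otherwise $Q\ge\frac12A_0\dot u^2-\beta p^2$, where

$$\beta=\Big(\frac{2A_1^2}{A_0}+|A_2|\Big)\frac{t^2\sin^2\tau}{1-t^2}+\tfrac12A_0\sin^2\tau.$$

By (4) and Cauchy–Schwarz, $A_1^2\le Cs^2\delta^{-3}A_0$. Since $3W^2-1$ is orthogonal to $1$ and $W$, Taylor's formula gives $|A_2|\le Cs^2\delta^{-3}$. Also $|A_1|,|A_2|\le A_0$ and $1-t^2\ge\delta$. Hence

$$\beta\le C(\tau^4\delta^{-3}+\tau^2\delta^{-1})\qquad\text{and}\qquad\beta\le3A_0\tau^2/\delta.$$

If $\tau^2\le\delta/48$, then $p^2\le8\dot u^2+8q^2$ and $8\beta\le A_0/2$, so $Q\ge-8\beta q^2$. For larger $\tau$ we use $Q\ge-\beta p^2$. The moment bound on $\tau$ gives $\mathbb E\beta\le C\delta$ and

$$\mathbb E[\beta;\ \tau^2>\delta/48]\le C\delta^{-2}\,\mathbb E[\beta\tau^4]\le C\delta^3.$$

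This proves (3).

Now $H^0(x,y):=\mathbb E|T_x^0-y|=2aF(ax,y/a)$ is affine near every point with $|y|\ge1-\delta$. At the other points $1-y^2\ge\delta$. So on $[-1,1]^2$,

$$D^2H^0\ge-C\delta\,\big(q^2+(1-y^2)^2p^2\big).$$

On the same square, $H^1(x,y):=\mathbb E|T_x^1-y|=\frac12(1+y^2)+\frac1{100}x^2(1-y^2)^2$. Therefore

$$100\,D^2H^1\ge2(1-y^2)^2p^2-16(1-y^2)|pq|+96q^2\ge q^2+(1-y^2)^2p^2.$$

Thus $H=(1-\theta)H^0+\theta H^1$ is convex on the square if $C_1$ is large. Since $H$ is $C^1$, and affine on each of $y\ge1$ and $y\le-1$, it is convex on the whole strip. ∎

For $x\in\mathbf B$ define $\mathbf K\varphi(x)=\mathbb E\varphi(T_{x_1},\dots,T_{x_n})$, with independent coordinates. By Lemma 2(a), $\mathbf K\varphi\in\mathbb R[x]_{6rn}$.

*Lemma 3:* If $\varphi$ is continuous and convex on $\mathbf B$, then $\mathbf K\varphi$ is convex on $\mathbf B$.

*Proof:* First let $x=(x'+x'')/2$ in $[-1,1]$. Realize $T'=T_{x'}$ and $T''=T_{x''}$ as nondecreasing functions of one uniform variable, and put $\bar T=(T'+T'')/2$.

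Every real $y$ can be written as $(y'+y'')/2$ so that, almost surely, $T'-y'$ and $T''-y''$ do not have opposite signs. To see this, take $y',y''$ between the one-sided limits of $T',T''$ at the point where $\bar T$ crosses $y$, using the limits $\mp\infty$ at the two ends. Then

$$\mathbb E|\bar T-y|=\tfrac12H(x',y')+\tfrac12H(x'',y'')\ge H(x,y).$$

Also $\mathbb E\bar T=\mathbb ET_x$. Hence every continuous convex function on $[-1,1]$ has expectation at least as large at $\bar T$ as at $T_x$.

For points $x=(x'+x'')/2$ of $\mathbf B$, apply this to one coordinate after another. We obtain

$$\mathbf K\varphi(x)\le\mathbb E\varphi(\bar T_1,\dots,\bar T_n)\le\tfrac12\mathbf K\varphi(x')+\tfrac12\mathbf K\varphi(x'').\qquad∎$$

*Proof of Theorem 1(a):* Let $r=\lfloor d/(6n)\rfloor$ and $\omega=\omega(f)$. We may assume $r\ge\max(r_0,m^2)$, since otherwise the trivial bound $\omega$ suffices. We first show that

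$$\max_{\mathbf B}|\mathbf Kf-f|\le Cm^2\delta\,\omega.\tag{5}$$

We have $T^0_x=(1-2\delta)X_{ax}+2\delta(a\zeta/2)$. By Lemma 1(a), replacing $T_{x_i}$ by $T^0_{x_i}$ for all $i$, and then by $X_{ax_i}$, changes the expectation of $f$ by at most $(\theta+2\delta)m^2\omega$. Likewise $|f(ax)-f(x)|\le2\delta m^2\omega$.

It remains to compare $\mathbb Ef(X_{v_1},\dots,X_{v_n})$ with $f(v)$, where $v=ax$. Let $p$ be a univariate polynomial of degree at most $m$. Expand $p(X_t)$ to second order in $\tau$. The linear term has mean zero, so Proposition 1(a) gives

$$|\mathbb Ep(X_t)-p(t)|\le\tfrac14m^2\,\omega(p)\,\mathbb E\tau^2.$$

In each coordinate, interpolate linearly between the Dirac measure at $v_i$ and the law of $X_{v_i}$. The derivative of the expectation of $f$ along this path is $\sum_i(\mathbb Ep_i(X_{v_i})-p_i(v_i))$, with $p_i$ as in Lemma 1(b) for the current measures. Its absolute value is at most $Cm^4\delta^2\omega\le Cm^2\delta\omega$. This proves (5).

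By Lemma 3 and $\mathbf Kg\le\mathbf Kf$, the polynomial $h=\mathbf Kg-\max_{\mathbf B}|\mathbf Kf-f|$ is feasible in (1). Jensen's inequality gives $\mathbf Kg(x)\ge g(\kappa x)$. It therefore suffices to prove

$$\int g\,d\lambda\le\int g(\kappa x)\,d\lambda(x)+(1-\kappa)m^2\omega.\tag{6}$$

For $x\in\mathbf B$, let $Y$ attain (2) at $\kappa x$. Independently for each $i$, with probability $1-\kappa$, overwrite the $i$th coordinates of both $\kappa x$ and $Y$ by the same uniform point of $[-1,1]\setminus[-\kappa,\kappa]$. Call the results $x'$ and $Y'$.

Given the overwriting, $Y'$ has mean $x'$. So (2) and Lemma 1(a) give

$$\mathbb Eg(x')\le\mathbb Ef(Y')\le g(\kappa x)+(1-\kappa)m^2\omega.$$

If $x$ has law $\lambda$, then so does $x'$. Integrating in $x$ gives (6). ∎

### B. A bilinear form and its envelope

Let $N=DM$, where the integer $D$ will be a large absolute constant and $M$ is sufficiently large in terms of $D$. Until $D$ is fixed, the constants $C$ do not depend on it. Write points of $\mathbf B$ as $\xi=(x,z)\in[-1,1]^N\times[-1,1]^M$.

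For each $e\in\{1,\dots,N\}$ choose three distinct indices $i(e,l)\in\{1,\dots,M\}$ and three signs $a_{el}$, $l=1,2,3$. Put

$$S_e(z)=\sum_{l=1}^3a_{el}z_{i(e,l)},\qquad f(x,z)=\frac1N\sum_e\big(3-x_eS_e(z)\big).\tag{7}$$

Then $0\le f\le6$, and $N(f-3)$ is a bilinear form with $3N$ coefficients $\pm1$.

For $Z\in\{\pm1\}^M$ and $j\in\{-2,0,2\}$, put $w_{ej}(Z)=\operatorname{sgn}(S_e(Z)-j)$. In the variables $y_l=a_{el}Z_{i(e,l)}$,

$$w_{e0}=\tfrac12(y_1+y_2+y_3-y_1y_2y_3),\qquad w_{e,\pm2}=\mp1\pm\tfrac14\prod_l(1\pm y_l).\tag{8}$$

For a probability measure $\nu$ on $\{\pm1\}^M$, let $w_{ej}(\nu)=\int w_{ej}\,d\nu$. We use the inner product $\langle w,w'\rangle=\frac1N\sum_{e,j}w_{ej}w'_{ej}$ and its norm. Let $\pi_z$ be the product measure on $\{\pm1\}^M$ with mean $z$.

*Lemma 4:* There is $\gamma=\gamma(D)>0$ such that, for all large $M$, the indices and signs can be chosen with the following properties.

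(a) For all $Z,Z'\in\{\pm1\}^M$,

$$\big|\langle w(Z),w(Z')\rangle-\Psi(Z\cdot Z'/M)\big|\le CD^{-1/2},\qquad\Psi(u)=\tfrac38(3+3u+u^2+u^3).$$

(b) If $\theta$ is uniform on $\{\pm1\}^M$, the signs $\chi_e(\theta)=\prod_la_{el}\theta_{i(e,l)}$ are uniform and $k$-wise independent, where $k=\lfloor\gamma M\rfloor$.

*Proof:* Choose the triples and signs independently and uniformly. If repeated indices within a triple were allowed, (8) would give $\mathbb E\sum_jw_{ej}(Z)w_{ej}(Z')=\Psi(Z\cdot Z'/M)$, because averaging over the signs removes all cross terms. Forbidding repetitions changes this by $O(1/M)$. Hoeffding's inequality and a union bound over the $4^M$ pairs give (a) with probability tending to $1$.

For (b), it suffices that in every nonempty set of at most $k$ triples, some index occurs exactly once. A set of $r$ triples violating this covers at most $v=\lfloor3r/2\rfloor$ indices. The probability that such a set exists is at most

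$$\binom Nr\binom Mv\Big(\frac vM\Big)^{3r}\le\big(CD\sqrt{r/M}\big)^r.$$

If $CD\sqrt\gamma\le1/4$, the sum over $1\le r\le k$ is at most $1/3$. ∎

Fix such a choice. We next describe the envelope. Put $w_{e,\pm4}(\nu)=\mp1$. Given $x$, $\nu$, a vertex $Z$ and $U\in[0,1]$, define

$$R_e=(1-U)\,w_{e,S_e(Z)+1}(\nu)+U\,w_{e,S_e(Z)-1}(\nu),\qquad X_e=\operatorname{sgn}(x_e-R_e),\tag{9}$$

with $\operatorname{sgn}0=1$. We call $X$ the *$\nu$-rounding* of $x$ along $(Z,U)$.

*Lemma 5:* The convex envelope of (7) is

$$g(x,z)=\min\Big\{\Gamma(x,\nu):\int Z\,d\nu=z\Big\},\qquad\Gamma(x,\nu):=\frac1N\sum_{e,j}|x_e-w_{ej}(\nu)|.$$

If $Z\sim\nu$ and $U$ is uniform and independent of $Z$, then each $R_e$ is uniform on $[-1,1]$, $\mathbb EX=x$, and $\mathbb Ef(X,Z)=\Gamma(x,\nu)$.

*Proof:* Since $S_e=\sum_jw_{ej}$, at a vertex we have $f(X,Z)=\frac1N\sum_{e,j}|X_e-w_{ej}(Z)|$. So (2) and Jensen's inequality show that $g$ is at least the stated minimum.

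Conversely, $\nu(S_e=\ell)=\frac12(w_{e,\ell-1}(\nu)-w_{e,\ell+1}(\nu))$. Hence $R_e$ is uniform, and $w_{ej}(Z)=\operatorname{sgn}(w_{ej}(\nu)-R_e)$ almost surely. It follows that $\mathbb EX_e=x_e$ and $\mathbb E|X_e-w_{ej}(Z)|=|x_e-w_{ej}(\nu)|$. ∎

Let $\nu_\xi$ be a minimizer in Lemma 5, chosen measurably, for instance the one of least Euclidean norm. Put $G(x,z)=\Gamma(x,\pi_z)$, so that $g\le G$. The next lemma shows that the product measure is almost optimal at a typical point.

*Lemma 6:* If $\xi=(x,z)$ has law $\lambda$, then

$$\mathbb E\,[G(\xi)-g(\xi)]+\tfrac12\,\mathbb E\|w(\nu_\xi)-w(\pi_z)\|^2\le CD^{-1/2}.$$

*Proof:* Put $w=w(\nu_\xi)$, $w^0=w(\pi_z)$ and $u_0=|z|^2/M\in[0,1]$. For $u\in[-1,1]$,

$$\Psi(u)-\Psi(u_0)-\Psi'(u_0)(u-u_0)=\tfrac38(u-u_0)^2(1+u+2u_0)\in\big[0,\tfrac32(u-u_0)^2\big].$$

If $Z,Z'$ are independent and both have mean $z$, then $Z\cdot Z'/M$ has mean $u_0$. If both have law $\pi_z$, its variance is at most $1/M$. Lemma 4(a) therefore gives

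$$\langle w,w^0\rangle\ge\Psi(u_0)-CD^{-1/2},\qquad\|w^0\|^2\le\Psi(u_0)+CD^{-1/2}.$$

Thus $\langle w-w^0,w^0\rangle\ge-CD^{-1/2}$.

Let $\mathcal E(x)=\sup_\nu|\Gamma(x,\nu)-\frac32-\frac12\|w(\nu)\|^2|$. By Proposition 2(b), applied for each $j$, we have $\mathbb E\mathcal E\le CD^{-1/2}$. Finally,

$$g-G\ge\tfrac12\|w\|^2-\tfrac12\|w^0\|^2-2\mathcal E=\tfrac12\|w-w^0\|^2+\langle w-w^0,w^0\rangle-2\mathcal E.$$

Take expectations. ∎

### C. Magnified underestimators are rarely accurate

Fix the constants

$$\alpha=10^{-8},\qquad t=\alpha/2000,\qquad\epsilon=\alpha t/1024.$$

Call $e$ *free* at $\xi$ if $\frac14\le|x_e|\le\frac13$ and $|z_{i(e,l)}|\le\frac1{20}$ for $l=1,2,3$. For such $e$, formula (8) gives

$$|w_{e0}(\pi_z)|\le0.08,\qquad0.71\le\mp w_{e,\pm2}(\pi_z)\le0.79.\tag{10}$$

Call a pair $(e,j)$ *close* if $|x_e-w_{ej}(\pi_z)|\le2t$. Call $\xi$ *regular* if it has at most $7tN$ close pairs. Each pair is close with probability at most $2t$, and given $z$ different values of $e$ are independent. So $\xi$ is regular with probability tending to $1$ as $M\to\infty$. By (10), a free $e$ belongs to no close pair. Hence changing the signs of free coordinates $x_e$ preserves regularity.

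Let $h\in\mathbb R[\xi]_d$ be a convex underestimator of $f$. For $b\in\mathbf B$ define its magnification at $b$ by

$$h_b(\xi)=\frac{h((1-s)b+s\xi)-(1-s)g(b)}s,\qquad s=\min\Big(1,\frac k{4d}\Big).\tag{11}$$

The function $h_b$ is convex on $\mathbf B$. Since $h\le g$ and $g$ is convex, $h_b\le g\le G$.

*Lemma 7:* Let $M$ be large and $\xi$ regular. Let $I$ be a set of at least $\alpha N$ free indices, and let $b\in\mathbf B$ have zero $x_e$-coordinate for every $e\in I$. For $\sigma\in\{\pm1\}^I$, let $\xi^\sigma$ be obtained from $\xi$ by replacing $x_e$ with $\sigma_e|x_e|$ for $e\in I$. Then

$$A=\{\sigma:\ G(\xi^\sigma)-h_b(\xi^\sigma)\le\epsilon\}$$

has uniform measure at most $e^{-2\epsilon^2N}$. The required size of $M$ does not depend on $h$, $d$, $\xi$, $I$ or $b$.

*Proof:* Assume $A\ne\emptyset$, and write $\Lambda(\sigma)=G(\xi^\sigma)-h_b(\xi^\sigma)$. Let $\theta$ be uniform on $\{\pm1\}^M$, and put $\sigma^*_e=-\chi_e(\theta)$ for $e\in I$.

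*Step 1: $\mathbb E\Lambda(\sigma^*)\ge8\epsilon$.* Let $\theta_i'=\theta_i$ if $|z_i|\le\frac1{20}$, and $\theta'_i=0$ otherwise. The measure

$$\nu^\theta=(1-t)\pi_z+\tfrac t3\,\pi_{z+\theta'/2}+\tfrac{2t}3\,\pi_{z-\theta'/4}$$

has mean $z$, and its average over $\theta$ is $\pi_z$. So $u_{ej}=w_{ej}(\nu^\theta)-w_{ej}(\pi_z)$ satisfies $|u_{ej}|\le2t$ and $\mathbb Eu_{ej}=0$. For $e\in I$, formula (8) gives

$$\mathbb E[\chi_eu_{e0}]=-\frac t2\Big(\frac13\cdot\frac18-\frac23\cdot\frac1{64}\Big)=-\frac t{64}.$$

Write $\xi^{\sigma^*}=(x^*,z)$, and compare $\Gamma(x^*,\nu^\theta)$ with $\Gamma(x^*,\pi_z)$ term by term. The term of a close pair increases by at most $2t$. Every other term changes by exactly

$$-\operatorname{sgn}\big(x_e^*-w_{ej}(\pi_z)\big)\,u_{ej}.$$

By (10), the sign here does not depend on $\theta$ unless $e\in I$ and $j=0$. In that case the change is $\chi_eu_{e0}$. By Lemma 5,

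$$\mathbb E\,(g-G)(\xi^{\sigma^*})\le14t^2-\frac{\alpha t}{64}\le-\frac{\alpha t}{128}=-8\epsilon.$$

Since $h_b\le g$, Step 1 follows.

*Step 2: $\mathbb E\Lambda(\sigma)\ge7\epsilon$ for uniform $\sigma$.* Let $\xi^0$ be $\xi$ with its coordinates $x_e$, $e\in I$, set to zero. Put $v=(1-s)b+s\xi^0$ and

$$p_\sigma(u)=h\big(v+u(\xi^\sigma-\xi^0)\big).$$

The coordinates of $v$ in $I$ vanish, so the argument of $h$ lies in $\mathbf B$ for $|u|\le3$. On this interval $p_\sigma$ is convex and at most $6$. Also

$$p_\sigma(s)=(1-s)g(b)+s\,h_b(\xi^\sigma).$$

For $\sigma\in A$ this is at least $-1$, so $h(v)\ge2p_\sigma(s)-p_\sigma(2s)\ge-8$. Hence, for *every* $\sigma$ and $|u|\le3$,

$$p_\sigma(u)\ge2h(v)-p_\sigma(-u)\ge-22.$$

By convexity, $|p_\sigma'|\le14$ on $[-1,1]$. Proposition 1(b) then gives $|p_\sigma(\zeta)-p_\sigma(0)|\le28se^{2ds}$ on the circle $|\zeta|=2s$. By Cauchy's estimate, $p_\sigma(s)$ differs from its Taylor expansion of order $k$ at $0$ by at most

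$$28s\,e^{2ds}\,2^{-k}\le28s\,(\sqrt e/2)^k.$$

This expansion has degree at most $k$ in $\sigma$, and $G(\xi^\sigma)$ is affine in $\sigma$. So Lemma 4(b) yields

$$|\mathbb E\Lambda(\sigma)-\mathbb E\Lambda(\sigma^*)|\le56(\sqrt e/2)^k,$$

which is at most $\epsilon$ for large $M$.

*Step 3: concentration.* Given $\sigma$, let $\sigma'\in A$ be a nearest point, at Hamming distance $\phi(\sigma)$. The reflected point $\xi''=2\xi^{\sigma'}-\xi^\sigma$ lies in $\mathbf B$. Convexity gives $h_b(\xi^\sigma)\ge2h_b(\xi^{\sigma'})-G(\xi'')$. Since $G$ is $(3/N)$-Lipschitz in each $x_e$,

$$\Lambda(\sigma)\le2\Lambda(\sigma')+G(\xi^\sigma)+G(\xi'')-2G(\xi^{\sigma'})\le2\epsilon+4\phi(\sigma)/N.$$

By Step 2, $\mathbb E\phi\ge\epsilon N$. As $A=\{\phi=0\}$, Proposition 2(a) finishes the proof. ∎

### D. The lower bound

We now choose the centre $b$ at random, so that the mean error of $h_b$ is controlled by that of $h$. This $b$ depends on $\xi$, so Lemma 7 does not apply to it directly. Lemma 6 will show that $b$ has few enough possible values for a union bound.

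*Proof of Theorem 1(b):* Let $h$ be any convex underestimator of (7) of degree at most $d$, and put $\Delta=\int(g-h)\,d\lambda$.

*The centre.* Draw $\xi\sim\lambda$ and, independently, two independent uniform variables $U,U'\in[0,1]$. Given these, draw $Z,Z'$ independently from $\nu_\xi$. Let $X,X'$ be the $\nu_\xi$-roundings of $x$ along $(Z,U)$ and $(Z',U')$. Put

$$b=\tfrac12(X,Z)+\tfrac12(X',Z').$$

By Lemma 5, $\mathbb E[b\mid\xi]=\xi$ and $\mathbb E[g(b)\mid\xi]\le g(\xi)$. Jensen's inequality in (11) gives

$$\mathbb E[h_b(\xi)\mid\xi]\ge\frac{h(\xi)-(1-s)g(\xi)}s.$$

Together with Lemma 6, this yields

$$\mathbb E\,[G(\xi)-h_b(\xi)]\le\Delta/s+CD^{-1/2}.\tag{12}$$

*Labels.* A *label* is a tuple $L=(Y,Y',F,F')$, where $Y,Y'\in\{\pm1\}^M$ and $F,F'\subseteq\{1,\dots,N\}$. Given $(\xi,U,U')$, a label determines a point $b(L)$ as follows. Take the $\pi_z$-roundings of $x$ along $(Y,U)$ and $(Y',U')$, and reverse their signs on $F$ and $F'$ respectively. Append $Y$ and $Y'$, and average the two resulting vertices. Let

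$$I(L)=\{e\notin F\cup F':\ e\text{ free},\ S_e(Y)=3,\ S_e(Y')=-3\}.$$

For $e\in I(L)$, (9) and (10) show that the two roundings have $e$th coordinates $+1$ and $-1$, whatever the sign of $x_e$. So $b(L)$ has zero $x_e$-coordinate for $e\in I(L)$, and does not depend on the signs of these $x_e$.

Fix $L$. The set $I(L)$ depends only on $z$ and the numbers $|x_e|$. Condition on these, on $U,U'$, and on the signs of the $x_e$ outside $I(L)$. This determines $b(L)$ and the regularity of $\xi$, while the signs on $I(L)$ remain uniform. By Lemma 7,

$$\mathbb P\big(\xi\text{ regular},\ |I(L)|\ge\alpha N,\ G(\xi)-h_{b(L)}(\xi)\le\epsilon\big)\le e^{-2\epsilon^2N}.\tag{13}$$

Fix $\eta\in(0,\frac12)$ with $2\eta\log(e/\eta)\le\epsilon^2/2$. Call $L$ *short* if $|F|,|F'|\le\eta N$. If $D\ge4/\epsilon^2$, the number of short labels is at most $4^M(e/\eta)^{2\eta N}\le e^{\epsilon^2N}$. Hence, with probability at least $1-e^{-\epsilon^2N}$, the event in (13) occurs for no short label.

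*The label of $b$.* Let $F^*$ be the set of coordinates where $X$ differs from the $\pi_z$-rounding of $x$ along $(Z,U)$. Define $F'^*$ likewise. Then $b=b(L^*)$ for $L^*=(Z,Z',F^*,F'^*)$.

Put $\Delta_e=\max_j|w_{ej}(\nu_\xi)-w_{ej}(\pi_z)|$. By Lemma 6 and Cauchy–Schwarz,

$$\mathbb E\sum_e\Delta_e\le CND^{-1/4}.$$

If $e\in F^*$, then $|x_e-R_e|\le\Delta_e$, where $R_e$ is the threshold (9) for $\nu_\xi$. Given $\xi$, this threshold is uniform, so the event has conditional probability at most $\Delta_e$. Therefore

$$\mathbb E\,(|F^*|+|F'^*|)\le CND^{-1/4}.$$

Each $e$ is free with probability $20^{-3}/12$. If it is free, then (10) gives

$$\nu_\xi(S_e=3)\,\nu_\xi(S_e=-3)\ge\pi_z(S_e=3)\,\pi_z(S_e=-3)-\Delta_e\ge\tfrac1{100}-\Delta_e.$$

Consequently $\mathbb E|I(L^*)|\ge(10\alpha-CD^{-1/4})N$.

Now fix $D$ large enough, and then take $M\ge M_0$ for a large absolute constant $M_0$. By Markov's inequality and $|I(L^*)|\le N$, the following hold together with probability at least $2\alpha$: the label $L^*$ is short, $|I(L^*)|\ge\alpha N$, and $\xi$ is regular. With the union bound above,

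$$\mathbb P\big(G(\xi)-h_b(\xi)>\epsilon\big)\ge\alpha.$$

Since $G-h_b\ge0$, inequality (12) gives $\alpha\epsilon\le\Delta/s+CD^{-1/2}$. We also require of $D$ that the last term be at most $\alpha\epsilon/2$. Then

$$\Delta\ge\frac{\alpha\epsilon}2\,s=\frac{\alpha\epsilon}2\min\Big(1,\frac{\lfloor\gamma M\rfloor}{4d}\Big).\tag{14}$$

For $n\ge n_0:=(D+1)M_0$, take $M=\lfloor n/(D+1)\rfloor$ and $f_n=N(f-3)$, leaving the remaining variables unused. As $\omega(f)\le6$, the claim follows from (14).

For $2\le n<n_0$, take $f_n=x_1x_2$, whose envelope is $g=|x_1+x_2|-1$. We may work in two variables. For any convex underestimator $h\in\mathbb R[x]_d$, the function $g-h$ is nonnegative and concave on each of the triangles $\pm(x_1+x_2)\ge0$. The maximum of such a function on a triangle is at most three times its mean. Hence

$$\max_{|u|\le1}\big|2|u|-1-h(u,u)\big|\le6\int(g-h)\,d\lambda.$$

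Proposition 1(c) gives $\int(g-h)\,d\lambda\ge c/d$, which suffices because $n<n_0$. ∎

## IV. Comparing with the moment, term-wise and $\alpha$BB methods

### A. The moment hierarchy

Every polynomial produced by the semidefinite hierarchy of [1] is feasible in (1). So Theorem 1(b) holds at every order of that hierarchy, and for any other way of certifying the two constraints. Since $\rho_\infty\le\omega$, the loss is also multiplicative:

$$\rho_d(f_n)\ge(1+c)\,\rho_\infty(f_n)\qquad\text{for }1\le d\le n.$$

In the other direction, the errors of the hierarchy converge to $\rho_d(f)$ by [1, Theorem 1]. They therefore satisfy the bound of Theorem 1(a) in the limit.

### B. Sums of terms in few variables

For large problems one usually underestimates small groups of terms and adds the results. The next theorem shows that this has a fixed cost, even with exact envelopes of large, overlapping groups.

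*Theorem 2:* There is an absolute constant $c>0$ with the following property. Let $n\ge2$, let $f_n$ be the form of Theorem 1(b), and let $g_n$ be its convex envelope. Let $h$ be a convex underestimator of $f_n$ on $\mathbf B$ that is a finite sum of continuous functions, each depending on at most $cn$ variables. Then

$$\int_{\mathbf B}(g_n-h)\,d\lambda\ge c\,\omega(f_n).$$

The summands need not be convex or polynomial.

*Proof:* Take $c$ so small that $cn<1$ for $n<n_0$, and $cn\le k$ for $n\ge n_0$. In the first case $h$ is constant, and Theorem 1(b) applies with $d=1$.

In the second case, average over the unused variables and rescale to (7). Repeat the proof of (14) with $s=1$, so that $h_b=h$. The degree of $h$ was used only in Step 2 of Lemma 7. Now $h(\xi^\sigma)$ is a sum of functions of at most $k$ of the signs $\sigma_e$. So Lemma 4(b) gives $\mathbb E\Lambda(\sigma)=\mathbb E\Lambda(\sigma^*)$ directly, and the rest of the proof is unchanged. ∎

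For large $n$, Theorem 2 covers the McCormick underestimator of $f_n$. It also covers the $\alpha$BB underestimator for every admissible choice of $\alpha$, and all its variants that add a separable correction to $f_n$.

### C. When a bounded degree is enough

Suppose that $f\in\mathbb R[x]_m$ is a sum of polynomials in disjoint blocks of at most $\ell$ variables. Both the envelope and the range are additive over the blocks. Applying Theorem 1(a) to each block gives

$$\rho_d(f)-\rho_\infty(f)\le C\,m^2\,\frac\ell d\;\omega(f),$$

whatever the value of $n$. Theorem 1(b) shows that having only $O(n)$ terms is not enough for a bound independent of $n$.

## V. Conclusion

For polynomials of a fixed degree $m\ge2$ in $n\ge2$ variables, the best convex polynomial underestimator of degree $d$ misses the convex envelope, in the worst case, by a fraction of order $\min(1,n/d)$ of the range. Sparse bilinear forms already attain this order, and sums of terms in few variables do not remove the loss.

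The forms $f_n$ come from the probabilistic method, and the constant in the lower bound is very small. The result therefore describes how the degree must scale, and does not predict performance on small test problems. We have not determined whether the factor $m^2$ in the upper bound is necessary.
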